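\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title[A short proof for Halpern's method with averaged type mappings]
{A short proof of the strong convergence of Halpern's method with averaged type mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of
Cianciaruso, Marino, Rugiano and Scardamaglia [J. Appl. Math. 2014, Art. ID
473243] on Halpern's method for a nonexpansive and a nonspreading mapping. All
three parts follow from one inequality, which, tested on a subsequence of the
iterates, shows that they form a Cauchy sequence. Weak convergence,
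demiclosedness, the projection theorem and Maing\'e's lemma are not needed.
\end{abstract}
\maketitle

\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$,
and $\Fix(R)$ is the fixed point set of a mapping $R:C\to C$. One calls $R$
\emph{nonexpansive} if
\begin{equation}\label{ne}
\|Rx-Ry\|\le\|x-y\|,\quad\forall x,y\in C,
\end{equation}
and, following Kohsaka and Takahashi \cite{KT}, \emph{nonspreading} if
\begin{equation}\label{ns}
2\|Rx-Ry\|^2\le\|Rx-y\|^2+\|x-Ry\|^2,\quad\forall x,y\in C.
\end{equation}
Given $\delta\in(0,1)$, the \emph{averaged type mapping} associated with $R$ is
$A_R=(1-\delta)I+\delta R$.

To find the fixed point of a nonexpansive mapping $T$ nearest to a given
$u\in C$, Halpern \cite{Halpern} proposed the iteration
$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. Wittmann \cite{Wittmann} proved its strong
convergence when $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ and
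\begin{equation}\label{control}
\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.
\end{equation}
Chidume and Chidume \cite{CC} and Suzuki \cite{Suzuki} showed that
\eqref{control} is enough if $T$ is replaced by $A_T$. Osilike and Isiogugu
\cite{OI} used the same averaging for mappings of nonspreading type.

Iemoto and Takahashi \cite{IT} treated a nonexpansive $T$ and a nonspreading $S$
together and obtained weak convergence. Cianciaruso, Marino, Rugiano and
Scardamaglia \cite{CMRS} then proved, under \eqref{control}, that the iteration
\begin{equation}\label{scheme}
x_{n+1}=\alpha_nu+(1-\alpha_n)\big[\beta_nA_Tx_n+(1-\beta_n)A_Sx_n\big]
\end{equation}
converges strongly under each of three conditions on $(\beta_n)$; this is
Theorem \ref{main} below. They give three separate proofs. The first uses an
auxiliary sequence and Browder's theorem \cite{Browder}. The second uses another
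auxiliary sequence and the demiclosedness of $I-S$. The third uses
demiclosedness and splits into two cases, one of which needs Maing\'e's lemma
\cite{Mainge}.

The closest later result is the following one of Garcia Falset, Llorens-Fuster,
Marino and Rugiano. We quote it only for comparison, and refer to \cite{Aoyama}
for the terminology.

\begin{thm}[{\cite[Theorem 3]{FLMR}}]\label{falset}
Let $T:C\to C$ be nonexpansive and $S:C\to C$ strongly quasi-nonexpansive, with
$I-S$ demiclosed at $0$ and $\Fix(T)\cap\Fix(S)\ne\emptyset$. Let
$(\alpha_n)\subset(0,1]$ satisfy \eqref{control}, let $(\beta_n)\subset[0,1]$
and let $u,x_1\in C$. Then the sequence given by
$x_{n+1}=\alpha_nu+(1-\alpha_n)[\beta_nTx_n+(1-\beta_n)Sx_n]$ converges strongly
to the point nearest to $u$ of
\begin{enumerate}
\item $\Fix(T)$, if $\sum_n(1-\beta_n)<\infty$ and
$\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;
\item $\Fix(S)$, if $\sum_n\beta_n<\infty$ and $\beta_n/\alpha_n\to0$;
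\item $\Fix(T)\cap\Fix(S)$, if $\liminf_n\beta_n(1-\beta_n)>0$.
\end{enumerate}
\end{thm}

Aoyama \cite{Aoyama} simplified the proof and generalized parts (2) and (3). He
reduces the three parts to three earlier strong convergence theorems, taken from
\cite{Wittmann}, \cite{AoyamaV} and \cite{AKK}. These results allow more general
mappings than we do. Applied to $A_T$ and $A_S$, however, they give the first
two parts of Theorem \ref{main} only under additional conditions on the
coefficients.

The usual proof of a theorem of this kind first constructs the expected limit
$p$, by projecting $u$ onto the fixed point set, which must be shown to be
closed and convex. It then estimates $\langle u-p,x_n-p\rangle$ by means of weak
compactness and demiclosedness, as a rule after a case distinction on the
monotonicity of $\|x_n-p\|$.

In this paper we prove the theorem of \cite{CMRS}, under its original
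hypotheses, without any of these steps. We measure the distance of $x_n$ from an
approximate fixed point sequence, instead of a point, and we take for this
sequence a subsequence of $(x_n)$ itself, along which a penalized distance to
$u$ tends to its lower limit. The iterates are then seen to be a Cauchy
sequence. One argument covers the three parts, and it rests only on the two
elementary lemmas proved in the next section.

Several ingredients are known. Lemma \ref{scalar} is a form of Xu's lemma
\cite{Xu}. The function \eqref{phi} comes from Edelstein's method of asymptotic
centers \cite{Edelstein}, and the inequality in Lemma \ref{radius}(b) is the one
in condition (L) of Llorens-Fuster and Moreno-G\'alvez \cite{LM}. Dividing the
residual by $\alpha_n$, in order to apply Xu's lemma without a case distinction,
is a device already used for Halpern-type methods, in combination with weak
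cluster points. Weak compactness has been removed from related theorems by proof
mining, which also yields quantitative information; see Kohlenbach
\cite{Kohlenbach} and Ferreira, Leu\c{s}tean and Pinto \cite{FLP}. What we have
not found elsewhere is the comparison of the iterates with their own minimizing
subsequence.

\section{Preliminaries}

The first lemma concerns real sequences. Upper and lower limits are taken in
$[-\infty,+\infty]$.

\begin{lem}\label{scalar}
Let $\alpha_n\in[0,1]$ and $e_n\ge0$, with $\sum_n\alpha_n=\infty$ and
$\sum_ne_n<\infty$. If two real sequences $(a_n)$ and $(\sigma_n)$ satisfy
\[
a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\sigma_n+e_n,\quad\forall n\in\N,
\]
then $\limsup_na_n\le\limsup_n\sigma_n$.
\end{lem}

\begin{proof}
Take any real $c>\limsup_n\sigma_n$ and any $N$ such that $\sigma_n\le c$ for
$n\ge N$. For these $n$ we have $a_{n+1}-c\le(1-\alpha_n)(a_n-c)+e_n$, so by
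induction
\[
a_{n+1}-c\le(a_N-c)\prod_{j=N}^n(1-\alpha_j)+\sum_{j=N}^ne_j.
\]
The product tends to $0$ because $\sum_j\alpha_j=\infty$. Letting $n\to\infty$
and then $N\to\infty$ gives $\limsup_na_n\le c$.
\end{proof}

With a bounded sequence $(z_k)$ in $C$ we associate the function
\begin{equation}\label{phi}
\varphi(x)=\limsup_{k\to\infty}\|x-z_k\|^2,\quad x\in C.
\end{equation}
By the triangle inequality, $\varphi$ is bounded on bounded sets, and it does
not change if $(z_k)$ is replaced by a sequence $(z_k')$ with $z_k-z_k'\to0$.

\begin{lem}\label{radius}
Let $x,y\in C$ and $t\in[0,1]$.
\begin{enumerate}
\item[(a)] $\varphi(tx+(1-t)y)\le t\varphi(x)+(1-t)\varphi(y)-t(1-t)\|x-y\|^2$.
\item[(b)] If $R:C\to C$ is nonexpansive or nonspreading and $z_k-Rz_k\to0$,
then $\varphi(Rx)\le\varphi(x)$. In particular, $\|Rx-q\|\le\|x-q\|$ for every
$q\in\Fix(R)$.
\end{enumerate}
\end{lem}

\begin{proof}
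For (a), take upper limits in the identity
\[
\|tx+(1-t)y-z_k\|^2=t\|x-z_k\|^2+(1-t)\|y-z_k\|^2-t(1-t)\|x-y\|^2.
\]
For (b), put $y=z_k$ in \eqref{ne} or \eqref{ns} and take upper limits. Since
$(z_k)$ and $(Rz_k)$ define the same $\varphi$, we get
$\varphi(Rx)\le\varphi(x)$ or $2\varphi(Rx)\le\varphi(Rx)+\varphi(x)$,
respectively. The last assertion is the case $z_k\equiv q$.
\end{proof}

\section{The Main result}

\begin{thm}[{\cite{CMRS}}]\label{main}
Let $T:C\to C$ be nonexpansive and $S:C\to C$ nonspreading, with
$\Fix(T)\cap\Fix(S)\ne\emptyset$. Let $\delta\in(0,1)$, let
$(\alpha_n)\subset(0,1)$ satisfy \eqref{control}, and let
$(\beta_n)\subset[0,1]$. Assume that one of the following holds:
\begin{enumerate}
\item[(i)] $\sum_n(1-\beta_n)<\infty$ and $F=\Fix(T)$;
\item[(ii)] $\sum_n\beta_n<\infty$ and $F=\Fix(S)$;
\item[(iii)] $\liminf_n\beta_n(1-\beta_n)>0$ and $F=\Fix(T)\cap\Fix(S)$.
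\end{enumerate}
Then, for all $u,x_1\in C$, the sequence $(x_n)$ given by \eqref{scheme}
converges strongly to a point of $F$, namely the unique point of $F$ nearest to
$u$.
\end{thm}

\begin{proof}
Take a closed ball that is centered at a common fixed point of $T$ and $S$ and
contains $u$ and $x_1$. Its intersection with $C$ is convex, and invariant under
$T$ and $S$ by Lemma \ref{radius}(b). Hence $(x_n)$, $(Tx_n)$ and $(Sx_n)$ stay
in it and are bounded.

Let $\cR$ be $\{T\}$ in (i), $\{S\}$ in (ii) and $\{T,S\}$ in (iii), so that
$F=\bigcap_{R\in\cR}\Fix(R)$. Put
\begin{align*}
y_n&=\beta_nA_Tx_n+(1-\beta_n)A_Sx_n,\\
r_n&=\beta_n\|x_n-Tx_n\|^2+(1-\beta_n)\|x_n-Sx_n\|^2,\\
h_n&=\|u-y_n\|^2+\delta(1-\delta)\frac{r_n}{\alpha_n},
\qquad d=\liminf_{n\to\infty}h_n\in[0,+\infty].
\end{align*}

\smallskip
\noindent\textbf{Step 1.} If $(z_k)\subset C$ is bounded and $z_k-Rz_k\to0$ for
every $R\in\cR$, then the function \eqref{phi} satisfies
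\begin{equation}\label{key}
\limsup_{n\to\infty}\varphi(x_n)\le\varphi(u)-d.
\end{equation}

\noindent\textit{Proof of Step 1.} By Lemma \ref{radius}(b),
\[
\beta_n\varphi(Tx_n)+(1-\beta_n)\varphi(Sx_n)\le\varphi(x_n)+e_n,
\]
where $e_n$ is $(1-\beta_n)\varphi(Sx_n)$ in (i), $\beta_n\varphi(Tx_n)$ in (ii)
and $0$ in (iii). Since $(Tx_n)$ and $(Sx_n)$ are bounded, $\sum_ne_n<\infty$.
Lemma \ref{radius}(a) gives first
\begin{align*}
\varphi(y_n)&\le\beta_n\varphi(A_Tx_n)+(1-\beta_n)\varphi(A_Sx_n)\\
&\le(1-\delta)\varphi(x_n)
 +\delta\big[\beta_n\varphi(Tx_n)+(1-\beta_n)\varphi(Sx_n)\big]
 -\delta(1-\delta)r_n\\
&\le\varphi(x_n)+e_n-\delta(1-\delta)r_n,
\end{align*}
and then, as $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$,
\begin{align*}
\varphi(x_{n+1})&\le\alpha_n\varphi(u)
 +(1-\alpha_n)\big[\varphi(y_n)-\alpha_n\|u-y_n\|^2\big]\\
&\le(1-\alpha_n)\varphi(x_n)+\alpha_n\big[\varphi(u)-(1-\alpha_n)h_n\big]+e_n.
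\end{align*}
Since $\alpha_n\to0$, the last bracket has upper limit $\varphi(u)-d$. Lemma
\ref{scalar} yields \eqref{key}.

\smallskip
\noindent\textbf{Step 2.} $(x_n)$ is a Cauchy sequence.

\noindent\textit{Proof of Step 2.} For a constant sequence $z_k\equiv q\in F$,
\eqref{key} gives $d\le\|u-q\|^2<\infty$. Choose $n_1<n_2<\cdots$ with
$h_{n_k}\to d$. From now on, let $\varphi$ be the function associated with
\[
z_k=x_{n_k}.
\]
We have $\delta(1-\delta)r_{n_k}\le\alpha_{n_k}h_{n_k}\to0$. For $R\in\cR$, the
coefficient of $\|x_n-Rx_n\|^2$ in $r_n$ has a positive lower limit: it tends to
$1$ in (i) and (ii), and is at least $\beta_n(1-\beta_n)$ in (iii). Hence
$z_k-Rz_k\to0$, and Step 1 applies to $(z_k)$.

By convexity of the squared norm, $\|y_n-x_n\|^2\le\delta^2r_n$. Thus
$y_{n_k}-z_k\to0$, and
\begin{equation}\label{anchor}
\varphi(u)=\limsup_{k\to\infty}\|u-y_{n_k}\|^2\le\lim_{k\to\infty}h_{n_k}=d.
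\end{equation}
Together, \eqref{key} and \eqref{anchor} give $\varphi(x_n)\to0$. This proves
the claim, because the triangle inequality through $z_k$ gives
$\|x_n-x_m\|\le\sqrt{\varphi(x_n)}+\sqrt{\varphi(x_m)}$.

\smallskip
\noindent\textbf{Step 3.} The limit $p\in C$ of $(x_n)$ is the unique point of
$F$ nearest to $u$.

\noindent\textit{Proof of Step 3.} Since $z_k\to p$, we have
$\varphi(x)=\|x-p\|^2$. For $R\in\cR$, Lemma \ref{radius}(b) gives
$\|Rp-p\|^2=\varphi(Rp)\le\varphi(p)=0$, so $p\in F$. Now \eqref{anchor} reads
$\|u-p\|^2\le d$, while \eqref{key} for a constant sequence $q\in F$ reads
$\|p-q\|^2\le\|u-q\|^2-d$. Adding, we obtain
\[
\|u-p\|^2+\|p-q\|^2\le\|u-q\|^2,\quad\forall q\in F.\qedhere
\]
\end{proof}

\begin{rem}
Inequalities \eqref{ne} and \eqref{ns} entered only through Lemma
\ref{radius}(b), so $T$ and $S$ may be any two mappings that satisfy its
conclusion and have a common fixed point. The inner product entered only through
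the inequality
\[
\|tx+(1-t)y-z\|^2\le t\|x-z\|^2+(1-t)\|y-z\|^2-t(1-t)\|x-y\|^2,
\]
whose metric form characterizes CAT(0) spaces among geodesic spaces. The same
proof therefore works in every complete CAT(0) space, with each convex
combination of two points taken along the geodesic joining them.
\end{rem}

\end{document}
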